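# Structural chaos without dynamical chaos: the prediction horizon of spherical networks with symmetric couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

A network reconstructed with a small error in its couplings is expected to predict the true dynamics unless these are chaotic. We prove that this expectation fails for networks with symmetric Gaussian couplings of order $p\ge3$ and a global gain control, that is, for gradient flow in the pure spherical $p$-spin model. Every trajectory converges to a fixed point, and the mean-field Lyapunov exponent is not positive. Give a student the exact initial state and couplings with independent Gaussian errors of relative size $\eta$, and let the network size tend to infinity before time does. The student's squared error then grows as $\eta^2\exp[\Theta(t^{1/3})]$ until it is of order one, and its prediction horizon is of order $\log^3(1/\eta)$. At later times it becomes orthogonal to the teacher, and every other forecast built from the same reconstruction also loses all skill. The proof rests on an inequality that bounds the energy of a state by its predictability. The same argument shows that the energy approaches its threshold as $t^{-2/3}$, up to constants, and that the flow forgets each of its earlier states. For pairwise couplings the horizon is of order $\eta^{-4}$.

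## I. Introduction

Interactions inferred from data are often used to forecast the system that produced the data. Inference always leaves an error, so one needs to know which systems tolerate it.

Yu and Huang [1] studied this question in the random recurrent network of Sompolinsky, Crisanti and Sommers [2]. They started a teacher and a student from the same state, with slightly different couplings, and called the separation of the two trajectories *structural chaos*. Their simulations and mean-field calculations suggest a dichotomy. Without dynamical chaos, a good reconstruction gives a good prediction. With it, prediction fails after a time of order $\lambda^{-1}\log(1/\eta)$, where $\eta$ is the coupling error and $\lambda$ is a Lyapunov exponent. Recent work on the Lyapunov spectrum [3] and on forecasting single neurons [4] also concerns the chaotic phase.

This leaves open whether structural chaos is a separate phenomenon at all. We show that it is. We use networks with symmetric couplings, whose trajectories climb an energy function and converge. The top Lyapunov exponent cannot be positive in the large-size limit, yet arbitrarily small coupling errors destroy the forecast completely. We determine the order of the time this takes.

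The networks are those of the pure spherical $p$-spin glass. Their mean-field equations go back to Refs. [5,6] and were made rigorous for Langevin dynamics in Ref. [7]. The closest rigorous results concern the *threshold energy*. Sellke [8] proved that Langevin dynamics reaches it, up to an error that vanishes with the temperature. Huang and Sellke [9] proved that no Lipschitz function of the couplings exceeds it. Cugliandolo and Kurchan [6] predicted that the dynamics forgets its past, a property called weak ergodicity breaking, and the separation of two thermal copies was studied in Ref. [10]. Numerical solutions indicate that the energy relaxes as $t^{-2/3}$ [11,12]. Sensitivity to the couplings is well known for equilibrium states and ground states [13–15], but those results do not describe the states reached by gradient flow.

Our main tool is a quantitative form of the threshold of Ref. [9]. A state that remains predictable under coupling errors of size $\eta$ must miss the threshold by at least a constant times $1/\log^2(1/\eta)$. We combine this with a sharp bound on the speed of relaxation. Besides the prediction horizon, we obtain the exponent $2/3$ and weak ergodicity breaking at zero temperature. We know of no earlier proof of these three statements for $p\ge3$.

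## II. Problem setting

Fix an integer $p\ge2$. Let $W=(W_{\mathbf i})$, $\mathbf i=(i_1,\dots,i_p)\in\{1,\dots,N\}^p$, have independent standard Gaussian entries, and set

$$
H(x)=\frac{\gamma}{\sqrt N}\sum_{\mathbf i}W_{\mathbf i}\,x_{i_1}\cdots x_{i_p},\qquad \gamma^2=\frac1{p(p-1)} .
$$

The network starts from a fixed unit vector $x(0)=a$ and obeys

$$
\frac{dx_i}{dt}=-\mu_N(t)\,x_i+\sum_{j_2,\dots,j_p}J_{ij_2\dots j_p}\,x_{j_2}\cdots x_{j_p},\qquad \mu_N(t)=pH(x(t)). \tag{1}
$$

Here $J$ is the symmetrization of $p\gamma N^{-1/2}W$, so the sum equals $\partial H/\partial x_i$. The adaptive leak $\mu_N$ is a gain control that keeps $|x(t)|=1$. The activities $\sqrt N x_i$ are of order one. By rotation invariance, the choice of $a$ does not matter.

Equation (1) is the gradient flow of $H$ on the sphere, and

$$
\dot\mu_N=p\,|\dot x|^2 . \tag{2}
$$

Every gradient trajectory of a real-analytic function on a compact analytic manifold converges [16]. Thus, for every $N$ and every $W$, all trajectories converge to fixed points.

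As in Ref. [1], the teacher has couplings $W^{(1)}=W$ and the student has

$$
W^{(2)}=\rho\,W+\eta\,W',\qquad \rho=\sqrt{1-\eta^2},
$$

where $W'$ is an independent copy of $W$. Both start from $a$. The prediction error and the prediction horizon are

$$
d_N(t)=\mathbb E\,|x^{(1)}(t)-x^{(2)}(t)|^2,\qquad T_N(\delta)=\inf\{t\ge0:\ d_N(t)\ge\delta\}.
$$

Orthogonal trajectories have error $2$. We also use the autocorrelation $Q_N(t,s)=x(t)\cdot x(s)$.

We always let $N\to\infty$ with all other parameters fixed. A bound on $d$, $T$, $\mu$ or $Q$ means a bound on every limit point of $d_N$, $T_N$, $\mathbb E\mu_N$ or $\mathbb EQ_N$. Positive constants $c,C$ depend only on $p$ and may change from line to line.

## III. Prediction performance

**Theorem 1.** *Let $p\ge3$ and $0<\eta\le1/2$.*

*(a) Infinitesimal errors in the initial state grow subexponentially in mean square. For $t\ge0$,*
$$
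\limsup_{N\to\infty}\frac1N\,\mathbb E\Big\|\frac{\partial x(t)}{\partial a}\Big\|_{\rm HS}^2\le e^{Ct^{1/3}} .
$$

*(b) The prediction error grows as a stretched exponential:*
$$
d(t)\le2\eta^2e^{Ct^{1/3}}\quad(t\ge0),\qquad d(t)\ge\min\Big\{1,\tfrac12\eta^2e^{ct^{1/3}}\Big\}\quad(t\ge C).
$$

*(c) Teacher and student become orthogonal. For $t>0$,*
$$
0\le2-d(t)\le C\Big(\frac{\log^3(1/\eta)}{t}\Big)^{4/(3p)} .
$$

*(d) For each $\delta\in(0,2)$ there is a constant $C_\delta$, depending on $p$ and $\delta$, such that for all sufficiently small $\eta$,*
$$
c\log^3(1/\eta)\le T(\delta)\le C_\delta\log^3(1/\eta).
$$

*(e) For every $N$ and $t$, every measurable forecast $\Phi(W^{(2)})$ satisfies*
$$
\mathbb E|x^{(1)}(t)-\Phi(W^{(2)})|^2\ge d_N(t)/2 .
$$

By (b), the exponential growth rate of $d(t)/\eta^2$ is zero. This rate is the prediction Lyapunov exponent of Ref. [1], up to a factor of two, so it would suggest an infinite horizon. By (c) and (e), however, no forecast is asymptotically better than the constant forecast $0$, whose error is $1$. Stretched-exponential instability is known in intermittent maps [17]. Here it occurs in a gradient flow.

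The second theorem concerns a single network. The threshold energy corresponds to $\mu=2$.

**Theorem 2.** *Let $p\ge3$. For $1\le s\le t$,*
$$
c\,t^{-2/3}\le2-\mu(t)\le C\,t^{-2/3},\qquad 0<Q(t,s)\le C\,(s/t)^{1/(3p)} .
$$

For $p=2$ the flow is a normalized linear evolution, whose solution is classical [18]. We record what it gives for the present problem. In this case even finite errors in the initial state are not amplified.

**Proposition 3.** *Let $p=2$. For two trajectories of the same network with $a\cdot a'=\rho$, the overlap at each fixed time tends to $\rho$ in probability as $N\to\infty$. For teacher and student, in contrast, $d(t)\to2$ as $t\to\infty$ for every $\eta>0$. If $\eta\to0$ and $\eta^4t\to\theta\in(0,\infty)$, then*
$$
d(t)\to2-2\,\mathbb E\,e^{-\sqrt\theta\,|Z|/2},\qquad Z\sim\mathcal N(0,I_3).
$$

Theorems 1 and 2 are proved in Sec. V, and Proposition 3 in Appendix D.

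## IV. Dynamical mean-field theory

We first express the comparison of two networks through one network, using the spectral method of noise sensitivity [14,19]. Let $x(W)$ be any unit vector that depends measurably on $W$. Expand it in Hermite polynomials as $x=\sum_{k\ge0}x_{[k]}$, where $x_{[k]}$ has degree $k$. The weights $\mathbb E|x_{[k]}|^2$ sum to one, so they form the law of a random integer $K_N$, the *degree* of $x$. We write $\langle\cdot\rangle$ for averages over the degree.

Mehler's formula says that $\mathbb E[x(W^{(1)})\mid W^{(2)}]=\sum_k\rho^kx_{[k]}(W^{(2)})$. Together with the standard formula for the Gaussian Dirichlet form [20], it gives

$$
\begin{aligned}
\mathbb E\,x(W^{(1)})\cdot x(W^{(2)})&=\langle\rho^{K_N}\rangle,\\
\min_\Phi\mathbb E|x(W^{(1)})-\Phi(W^{(2)})|^2&=1-\langle\rho^{2K_N}\rangle,\\
\mathbb E\|D_Wx\|_{\rm HS}^2&=\langle K_N\rangle .
\end{aligned}\tag{3}
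$$

If $K_N(t)$ is the degree of $x(t)$, then $d_N(t)=2-2\langle\rho^{K_N(t)}\rangle$. Prediction therefore fails when the degree exceeds $\eta^{-2}$.

The response function of the network is a sum over paths. Let $X$ be a continuous-time random walk on $\mathbb Z$ that starts from $X_s=0$ and jumps up and down at rate one each. Its law is $\mathbf P$ and its expectation is $\mathbf E$. Suppose that $X\ge0$ on $[s,t]$ and $X_t=0$. Match each upward jump, at time $u$, with the first later downward jump across the same edge, at time $v$, and call $[u,v)$ an *arc*. Given functions $Q$ and $\mu$, define the *gap* $\epsilon=2-\mu$ and

$$
R(t,s)=e^{\int_s^t\epsilon}\;\mathbf E\Big[\prod_{\text{arcs }[u,v)}Q(v,u)^{p-2}\,;\ X\ge0\text{ on }[s,t],\ X_t=0\Big]. \tag{4}
$$

**Proposition 4.** *Every sequence of sizes has a subsequence along which $Q_N(t,s)$ and $\mu_N(t)$ converge in $L^2$, for all $t,s$, to deterministic Lipschitz functions $Q$ and $\mu$. They satisfy*

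$$
\begin{aligned}
\partial_tQ(t,s)=-\mu(t)Q(t,s)&+\frac1{p-1}\int_0^sR(s,u)\,Q(t,u)^{p-1}du\\
&+\int_0^tR(t,u)\,Q(t,u)^{p-2}Q(s,u)\,du ,
\end{aligned}\tag{5}
$$

$$
\mu(t)=\frac p{p-1}\int_0^tR(t,u)\,Q(t,u)^{p-1}du . \tag{6}
$$

*Moreover $Q>0$, $\mu(0)=0$, $\mu$ is nondecreasing, and for $s\le t$,*

$$
1-Q(t,s)\le\frac{(t-s)(\mu(t)-\mu(s))}{2p}. \tag{7}
$$

*Along the same subsequence,*

$$
\limsup_N\frac1N\mathbb E\Big\|\frac{\partial x(t)}{\partial a}\Big\|^2_{\rm HS}\le e^{2\int_0^t\epsilon},\qquad
\limsup_N\,\langle K_N(t)\rangle\le\Big(\int_0^te^{\int_s^t\epsilon}ds\Big)^2 . \tag{8}
$$

*Finally, for fixed $t$ and $\rho$, the overlap $x^{(1)}(t)\cdot x^{(2)}(t)$ has variance $O(1/N)$.*

Equations (5) and (6) are the zero-temperature equations of Refs. [5–7]. Equation (4) is the known expansion of the response in noncrossing pairings [21]. Appendix A gives a direct derivation for the flow (1).

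## V. Theoretical results

The first new ingredient says that predictability costs energy. It makes no reference to the dynamics.

**Theorem 5.** *Let $p\ge3$, and let $x=x_N(W)$ be unit vectors with degrees $K_N$. Suppose that $\sup_N\langle K_N\rangle<\infty$, that the variance of $x(W^{(1)})\cdot x(W^{(2)})$ tends to zero for each $\rho\in(0,1)$, and that $p\,\mathbb EH(x)\to\mu$. Then $\mu<2$, and for every $L\ge1$,*

$$
\limsup_N\,\big\langle\exp(-e^{-L}K_N)\big\rangle\le C\,\big[L^2(2-\mu)\big]^{2/p}. \tag{9}
$$

Thus a state with a small gap $\epsilon$ has most of its weight on degrees above $\exp(c/\sqrt\epsilon)$. In the proof (Appendix B), the energy is bounded by the similarity between the law of the degree and the law of one plus a sum of $p-1$ independent degrees. This similarity is nearly maximal only if the logarithm of the degree is widely spread.

The second ingredient says that the flow does close the gap.

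**Proposition 6.** *For $p\ge3$, every limit in Proposition 4 satisfies $0<\epsilon(t)\le Ct^{-2/3}$ for all $t>0$.*

The reason is that a state with gap $\epsilon$ is unstable at rate $\epsilon$. Unless the state moves fast enough, the response (4) becomes too large for the sum rule (6). By (2), moving raises the energy. The proof is in Appendix C.

The two ingredients match. By (8), the logarithm of the degree is at most of order $\int_0^t\epsilon+\log t$. By (9), it is at least of order $\epsilon^{-1/2}$. When $\epsilon\asymp t^{-2/3}$, both are of order $t^{1/3}$.

**Proof of Theorems 1 and 2.** It suffices to work along a subsequence given by Proposition 4, because our constants will not depend on it. By that proposition, $x(t)$ satisfies the hypotheses of Theorem 5.

Proposition 6 gives $\int_0^t\epsilon\le Ct^{1/3}$. With (8), this proves Theorem 1(a). Since $t^2\le e^{6t^{1/3}}$, it also gives a constant $C_0\ge1$ such that

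$$
\limsup_N\,\langle K_N(t)\rangle\le e^{C_0t^{1/3}}. \tag{10}
$$

Theorem 5 and Proposition 6 give, for $L\ge1$,

$$
\limsup_N\,\big\langle\exp(-e^{-L}K_N(t))\big\rangle\le C\,[L^2\epsilon(t)]^{2/p}\le C\,(L^3/t)^{4/(3p)}. \tag{11}
$$

*Growth of the error.* We have $1-\rho^k\le k\eta^2$, so (10) gives the upper bound in (b). For the lower bound take $L=ct^{1/3}$, with $c$ so small that the right side of (11) is at most $1/4$. This choice is allowed for $t\ge c^{-3}$. The function $z\mapsto1-\langle e^{-zK_N(t)}\rangle$ is concave, nondecreasing and zero at the origin. For large $N$ it is at least $1/2$ at $z=e^{-L}$, and hence at least $\frac12\min\{1,ze^L\}$ for all $z\ge0$. Now use $\rho\le e^{-\eta^2/2}$.

*Orthogonality.* Apply (11) with $L=\log(2/\eta^2)$, which lies between $1$ and $3\log(1/\eta)$. This proves (c).

*Horizon.* The functions $d_N$ are Lipschitz in $t$, uniformly in $N$ (Appendix A). The upper bound in (b) therefore holds uniformly on bounded time intervals, up to an error that vanishes with $N^{-1}$. For $t\le c\log^3(1/\eta)$ with $c$ small, that bound is at most $2\eta$, which is less than $\delta$ for small $\eta$. By (c), $d(t)>\delta$ at $t=C_\delta\log^3(1/\eta)$. This proves (d).

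*Other forecasts.* Part (e) follows from (3), because $\rho^{2k}\le\rho^k$.

*Energy.* The upper bound on $2-\mu$ is Proposition 6. For the lower bound let $t\ge1$ and $L=C_0t^{1/3}$. By Jensen's inequality and (10), the left side of (11) is at least $e^{-1}$. Hence $\epsilon(t)\ge c/L^2$.

*Forgetting.* Split the Hermite expansion at degree $e^L$ and apply the Cauchy–Schwarz inequality to each part:

$$
\mathbb EQ_N(t,s)\le\Pr[K_N(t)\le e^L]^{1/2}+\Pr[K_N(s)>e^L]^{1/2}.
$$

Take $L=2C_0(st)^{1/6}\ge2C_0s^{1/3}$ and let $N\to\infty$. By (11), the first term is at most $C(s/t)^{1/(3p)}$. By (10) and Markov's inequality, the second is at most $e^{-L/4}\le e^{-t^{1/6}/2}\le C(s/t)^{1/(3p)}$. Positivity of $Q$ is part of Proposition 4. ∎

The factor $L^2$ in Theorem 5 has the optimal order. That theorem forces a gap of at least $c/\log^2D$ for states of mean degree at most $D\ge e$. By (10) and Proposition 6, gradient flow attains a gap of at most $C/\log^2D$ with such states.

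## VI. Conclusion

The absence of chaos does not guarantee that an accurate reconstruction predicts the dynamics. In the networks (1), every trajectory converges and the prediction Lyapunov exponent vanishes, yet the prediction horizon is finite for every coupling error. It is of order $\eta^{-4}$ for pairwise couplings and $\log^3(1/\eta)$ for couplings of higher order. In the second case the cause is relaxation itself: the flow approaches the threshold energy, and Theorem 5 excludes predictable states near that energy. Reaching a horizon $T$ requires $\eta=\exp[-\Theta(T^{1/3})]$.

The results have three restrictions. They concern pure spherical networks with Gaussian couplings and independent reconstruction errors, so they refute the dichotomy of Ref. [1] as a general principle without contradicting its findings for the asymmetric $\tanh$ network. They take $N\to\infty$ first, and so do not compare the fixed points that finite networks eventually reach. They also determine orders of growth but not prefactors. Whether symmetric $\tanh$ networks, or networks that mix several coupling orders, are structurally chaotic remains open.

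## Appendix A: Derivation of the mean-field equations

We prove Proposition 4. Write $H=\sum_{\mathbf i}W_{\mathbf i}h_{\mathbf i}$ and $\xi(q)=\gamma^2q^p$. Then

$$
N\sum_{\mathbf i}h_{\mathbf i}(x)h_{\mathbf i}(y)=\xi(x\cdot y),\qquad \xi'(q)=\frac{q^{p-1}}{p-1},\qquad \xi''(q)=q^{p-2}.
$$

The vector field in (1) is $\sum_{\mathbf i}W_{\mathbf i}f_{\mathbf i}$, where $f_{\mathbf i}(y)=(I-yy^\top)\nabla h_{\mathbf i}(y)$. Differentiating the covariance identity gives, for unit vectors $x,y,z$,

$$
\begin{aligned}
N\sum_{\mathbf i}f_{\mathbf i}(y)\,\nabla h_{\mathbf i}(x)^\top&=\xi'(x\cdot y)\,I+E_1,\\
N\sum_{\mathbf i}f_{\mathbf i}(y)\,\big(\nabla^2h_{\mathbf i}(x)z\big)^\top&=\xi''(x\cdot y)\,(y\cdot z)\,I+E_2,\\
N\sum_{\mathbf i}f_{\mathbf i}(y)f_{\mathbf i}(y)^\top&=\xi'(1)(I-yy^\top)\preceq I .
\end{aligned}\tag{A1}
$$

The matrices $E_1,E_2$ have bounded rank and bounded norm.

**A priori bounds.** Let

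$$
\Gamma=N^{-1/2}\sup_{|y_1|=\dots=|y_p|=1}\ \sum_{\mathbf i}W_{\mathbf i}\,(y_1)_{i_1}\cdots(y_p)_{i_p}.
$$

A net argument and Gaussian concentration give $\Pr(\Gamma>C+r)\le e^{-Nr^2/2}$. In particular, each exponential moment of $\Gamma$ is bounded in $N$. On the unit ball, $H$ and all its derivatives have operator norm at most $C\Gamma$. Hence $|\dot x|\le C\Gamma$, and the functions $d_N$, $\mathbb EQ_N$ and $\mathbb E\mu_N$ are Lipschitz uniformly in $N$.

Let $\Theta(t,s)$ be the propagator of the linearized flow in $\mathbb R^N$:

$$
\partial_t\Theta=\big[\nabla^2H(x(t))-\mu_N(t)I-p\,x(t)\nabla H(x(t))^\top\big]\Theta,\qquad\Theta(s,s)=I .
$$

Then $\|\Theta(t,s)\|_{\rm op}\le e^{C\Gamma(t-s)}$. This bound supplies the uniform integrability used below. Variation of constants gives

$$
\frac{\partial x(t)}{\partial W_{\mathbf i}}=\int_0^t\Theta(t,u)f_{\mathbf i}(x(u))\,du . \tag{A2}
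$$

By the last line of (A1), in both the operator norm and the Hilbert–Schmidt norm,

$$
\|D_Wx(t)\|\le N^{-1/2}\int_0^t\|\Theta(t,u)\|\,du . \tag{A3}
$$

The Gaussian Poincaré inequality and the operator-norm case of (A3) show that $Q_N(t,s)$, $\mu_N(t)$ and $x^{(1)}(t)\cdot x^{(2)}(t)$ have variance $O(1/N)$. The Arzelà–Ascoli theorem now provides the subsequence and the limits $Q,\mu$.

**Products of Hessians.** Let $NC(m)$ be the set of noncrossing pairings of $\{1,\dots,m\}$. It is empty for odd $m$ and always has at most $2^m$ elements. We claim that for fixed $m$, in probability,

$$
\sup_{|y_1|=\dots=|y_m|=1}\Big|\frac1N\operatorname{tr}\prod_{j=1}^m\nabla^2H(y_j)-\sum_{\pi\in NC(m)}\prod_{\{j,k\}\in\pi}\xi''(y_j\cdot y_k)\Big|\to0 . \tag{A4}
$$

The argument follows Subag's method for controlling the Hessian uniformly over the sphere [22].

First fix the $y_j$ and compress each Hessian to the orthogonal complement of their span. This changes the normalized trace by $O(\Gamma^m/N)$. The compressed Hessians are jointly Gaussian, and entry $ab$ of the $j$th has covariance

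$$
N^{-1}\xi''(y_j\cdot y_k)\,(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})
$$

with entry $a'b'$ of the $k$th. Wick's formula for these GOE matrices shows that the expected normalized trace equals the sum in (A4) up to $O(1/N)$, uniformly in the $y_j$.

Next, the linear map $W\mapsto\nabla^2H(y)$ has norm $O(N^{-1/2})$ into the Hilbert–Schmidt norm. On the set $\{\Gamma\le C\}$, whose probability tends to one, the normalized trace is therefore a bounded $O(1/N)$-Lipschitz function of $W$. Extend it to all $W$ with the same two bounds. This changes its mean by $o(1)$. By Gaussian concentration, the extension deviates from its mean by more than $r$ with probability at most $2e^{-c_mr^2N^2}$.

Finally, on $\{\Gamma\le C\}$ both terms in (A4) are $O(1)$-Lipschitz in the $y_j$. A union bound over a net of fixed mesh, which has $e^{O(N)}$ points, proves (A4).

**The response.** Factor $e^{-\int_s^t\mu_N}$ out of $\Theta(t,s)$ and expand the rest in its time-ordered series. On $\{\Gamma\le C\}$ the series converges in operator norm, uniformly in $N$. The rank-one part of the generator contributes $O(1/N)$ to each normalized trace. Since (A4) is uniform, it applies to the random points $x(u_j)$. Thus

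$$
\frac1N\operatorname{tr}\Theta(t,s)\to e^{-\int_s^t\mu}\sum_{m\ge0}\ \int_{s<u_1<\dots<u_m<t}\ \sum_{\pi\in NC(m)}\ \prod_{\{j,k\}\in\pi}Q(u_j,u_k)^{p-2}\,du .
$$

Noncrossing pairings correspond bijectively to nonnegative walks from $0$ to $0$, with pairs corresponding to arcs. Under $\mathbf P$, each sequence of $m$ jumps has density $e^{-2(t-s)}du$. The limit is therefore $R(t,s)$.

Apply the same expansion to $\Theta\Theta^\top$, and use $|Q|\le1$. This gives

$$
\lim_N\frac1N\mathbb E\|\Theta(t,s)\|_{\rm HS}^2\le e^{-2\int_s^t\mu}\sum_{m,m'\ge0}\frac{(2(t-s))^{m+m'}}{m!\,m'!}=e^{2\int_s^t\epsilon}.
$$

The derivative $\partial x(t)/\partial a$ is the restriction of $\Theta(t,0)$ to the tangent space, which gives the first bound in (8). The second follows from (3), (A3) and Minkowski's inequality.

**The correlation.** Gaussian integration by parts gives

$$
\mathbb E\,x(s)\cdot\nabla H(x(t))=\sum_{\mathbf i}\mathbb E\Big[\frac{\partial x(s)}{\partial W_{\mathbf i}}\cdot\nabla h_{\mathbf i}(x(t))+\frac{\partial x(t)}{\partial W_{\mathbf i}}\cdot\nabla^2h_{\mathbf i}(x(t))\,x(s)\Big].
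$$

Insert (A2) and the first two lines of (A1). The matrices $E_1,E_2$ contribute $O(1/N)$, and the remaining terms converge to the two integral terms of (5). Setting $s=t$ gives (6). Passing to the limit in the time-integrated form of $\partial_tQ_N=-\mu_NQ_N+x(s)\cdot\nabla H(x(t))$ gives (5).

Clearly $\mu(0)=0$. By (2), $\mu$ is nondecreasing, and

$$
2(1-Q_N(t,s))=|x(t)-x(s)|^2\le(t-s)\int_s^t|\dot x|^2=\frac{(t-s)(\mu_N(t)-\mu_N(s))}p .
$$

This proves (7).

Suppose finally that $Q$ vanishes somewhere. Let $t_*$ be the first time at which $Q(t_*,s)=0$ for some $s\le t_*$. Up to time $t_*$ we have $Q\ge0$, and hence $R\ge0$. Then (5) gives $\partial_tQ\ge-\mu Q$, so $Q(t_*,s)\ge e^{-\int_s^{t_*}\mu}>0$. This contradiction shows that $Q>0$. ∎

## Appendix B: The energy cost of predictability

We prove Theorem 5. Put $n=p-1\ge2$. The degrees $K_N$ are tight, so it suffices to consider a subsequence along which they converge in law to some $K$. Write $w_k=\Pr(K=k)$ and $w_k^N=\Pr(K_N=k)$.

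**Step 1: the energy is bounded by the degree distribution.** We show that

$$
\mu\le\frac p{\sqrt n}\,\mathcal A,\qquad\mathcal A=\sum_{k\ge0}\sqrt{w_{k+1}\,w^{*n}_k}, \tag{B1}
$$

where $w^{*n}$ is the $n$-fold convolution of $w$.

Let $\partial_{\mathbf i}=\partial/\partial W_{\mathbf i}$, with adjoint $\partial^*_{\mathbf i}=W_{\mathbf i}-\partial_{\mathbf i}$. Let $\mathbf i\setminus l$ denote $\mathbf i$ with its $l$th entry deleted. For a tensor $y=y(W)$ of order $n$, define a vector $\mathsf Gy$ by

$$
(\mathsf Gy)_i=\frac\gamma{\sqrt N}\sum_{l=1}^p\ \sum_{\mathbf i:\,i_l=i}\partial_{\mathbf i}^*\,y_{\mathbf i\setminus l}.
$$

The operator $\mathsf G$ raises the Hermite degree by one. The commutation relation $[\partial_{\mathbf i},\partial^*_{\mathbf j}]=\delta_{\mathbf{ij}}$ gives

$$
\mathbb E|\mathsf Gy|^2=\frac{\gamma^2}N\sum_{l,l'}\mathbb E\Big[\sum_{\mathbf i:\,i_l=i_{l'}}y_{\mathbf i\setminus l}\,y_{\mathbf i\setminus l'}+\sum_{\mathbf i,\mathbf j:\,i_l=j_{l'}}\partial_{\mathbf j}y_{\mathbf i\setminus l}\;\partial_{\mathbf i}y_{\mathbf j\setminus l'}\Big].
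$$

The first inner sum equals $N|y|^2$ if $l=l'$. By Cauchy–Schwarz, it is at most $|y|^2$ if $l\ne l'$, and the second inner sum is at most $\|D_Wy\|^2_{\rm HS}$. Since $\gamma^2p=1/n$, a tensor of pure degree $k$ satisfies

$$
\mathbb E|\mathsf Gy|^2\le\Big(\frac1n+\frac{\gamma^2p^2(k+1)}N\Big)\mathbb E|y|^2 . \tag{B2}
$$

Now take $y=x^{\otimes n}$ and put $v_k^N=\mathbb E|y_{[k]}|^2$. The vector $x$ is bounded and has a square-integrable gradient. Integration by parts and the product rule therefore give

$$
\mathbb EH(x)=\frac\gamma{\sqrt N}\sum_l\sum_{\mathbf i}\mathbb E\big[(\partial_{\mathbf i}x_{i_l})\,y_{\mathbf i\setminus l}\big]=\sum_{k\ge0}\mathbb E\big[x_{[k+1]}\cdot\mathsf Gy_{[k]}\big].
$$

By (B2), Cauchy–Schwarz and $\sum_kv_k^N=1$,

$$
\mathbb EH(x)\le\frac1{\sqrt n}\sum_k\sqrt{w^N_{k+1}v^N_k}+\gamma p\sqrt{\frac{\langle K_N\rangle}N}.
$$

Concentration of the overlap identifies the limit of $v^N$. For $\rho\in(0,1)$,

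$$
\sum_kv_k^N\rho^k=\mathbb E\big[(x(W^{(1)})\cdot x(W^{(2)}))^n\big]\to\langle\rho^K\rangle^n .
$$

Hence $v^N\to w^{*n}$ pointwise. By Scheffé's lemma this convergence, like $w^N\to w$, holds in $\ell^1$. This proves (B1).

**Step 2: the deficit is at least a conditional variance.** Let $\sigma=1/(n-1)$ and $Y=K+\sigma$. Let $S$ be the sum of $n$ independent copies of $Y$. The shift is chosen so that $n\sigma=1+\sigma$, and therefore

$$
\mathcal A=\sum_y\sqrt{\Pr(Y=y)\Pr(S=y)}=\mathbb E\,r(Y),\qquad r(y)=\sqrt{\frac{\Pr(S=y)}{\Pr(Y=y)}},
$$

where $r$ is defined on the support of $Y$.

The Laplace transform $\Lambda(u)=\mathbb Ee^{-uY}$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. Let $\zeta,\zeta'$ be independent standard exponential variables, independent of $Y$ and $S$. Then

$$
\Pr(\zeta/Y>u)=\Lambda(u),\qquad\Pr(\zeta/S>u)=\Lambda(u)^n .
$$

So $V=\Lambda(\zeta/Y)$ is uniform on $(0,1)$, and $\Lambda(\zeta/S)$ has density $\varphi^2$, where $\varphi(v)=\sqrt{nv^{n-1}}$. Put $I=\int_0^1\varphi=2\sqrt n/p$. Then

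$$
\mathbb E\,\varphi(V)=I,\qquad\mathbb E\,\frac{r(Y)^2}{\varphi(V)}\le\mathbb E\,\frac1{\varphi(\Lambda(\zeta/S))}=I .
$$

It follows that

$$
2(I-\mathcal A)\ge\mathbb E\,\frac{(\varphi(V)-r(Y))^2}{\varphi(V)}\ge\mathbb E\big(\sqrt{\varphi(V)}-\sqrt{r(Y)}\big)^2\ge\mathbb E\operatorname{Var}\big(\sqrt{\varphi(V)}\,\big|\,Y\big).
$$

Let $V'=\Lambda(\zeta'/Y)$ and $\beta=(p-2)/4>0$. Given $Y$, the variables $V$ and $V'$ are independent and identically distributed. Since $pI/\sqrt n=2$, (B1) now yields

$$
2-\mu\ge c\,\mathbb E\big(V^\beta-V'^\beta\big)^2 . \tag{B3}
$$

**Step 3: a lower bound on the variance.** We use the elementary fact that, for $\alpha>0$ and $0\le u<v$,

$$
\min(1,\alpha)\le\frac{v^\alpha-u^\alpha}{v^{\alpha-1}(v-u)}\le\max(1,\alpha). \tag{B4}
$$

The points $F_j=\Lambda(e^{-j})$, $j\in\mathbb Z$, divide $(0,1)$ into cells $[F_j,F_{j+1})$. The variable $V'$ lies in cell $j$ exactly when $\log Y-\log\zeta'\in[j,j+1)$. The density of $\log\zeta'$ is at most $1/e$. Hence, given $(Y,\zeta)$, the variable $V'$ lies outside any specified cell with probability at least $1-1/e$.

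Consider the event that $V$ lies in the middle third of cell $j$ and $V'$ lies outside cell $j$. These events are disjoint for different $j$, and each has probability at least $c(F_{j+1}-F_j)$. On such an event $V\ge F_{j+1}/3$, so (B4) gives

$$
|V^\beta-V'^\beta|\ge c\,F_{j+1}^{\beta-1}(F_{j+1}-F_j).
$$

Insert this in (B3), note that $2\beta-2=3(p/6-1)$, and use (B4) again:

$$
2-\mu\ge c\sum_jF_{j+1}^{2\beta-2}(F_{j+1}-F_j)^3\ge c\sum_j\big(F_{j+1}^{p/6}-F_j^{p/6}\big)^3 .
$$

For an integer $L\ge1$, keep the terms with $-1\le j<L$ and apply Hölder's inequality. This gives

$$
2-\mu\ge c\,\frac{\big(F_L^{p/6}-F_{-1}^{p/6}\big)^3}{(L+1)^2}.
$$

Since $Y\ge\sigma$, we have $F_{-1}\le e^{-\sigma}F_0\le e^{-\sigma}F_L$. Since $\sigma\le1$, we have $F_L\ge e^{-1}\langle\exp(-e^{-L}K)\rangle$. Therefore

$$
2-\mu\ge c\,L^{-2}\big\langle\exp(-e^{-L}K)\big\rangle^{p/2}>0 .
$$

This is (9) for integer $L$. Rounding $L$ up gives the general case. ∎

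## Appendix C: The speed of relaxation

We prove Proposition 6. By Proposition 4 and Theorem 5, the gap $\epsilon$ is nonincreasing and takes values in $(0,2]$. Since $Q>0$, we may bound $R$ from below by keeping any family of paths in (4). Long arcs have small weights, so we choose paths that have few of them.

**Lemma 7.** *There is an absolute constant $C_1$ with the following property. For integers $M\ge4$ and $B\ge1$, there is a set of nonnegative paths on $[0,BM^2]$ from $0$ to $0$, of probability at least $M^{-3}e^{-C_1B}$, on which the arcs containing any given time have total length at most $3M^3$.*

*Proof.* Let $\nu(m)$ be the exponent of $2$ in the integer $m$. Require the path to end at $0$, to stay in $[0,M-2]$, and to satisfy

$$
X_{mM^2}\le M\,4^{-\nu(m)-1}\qquad(0<m<B).
$$

The number of arcs that contain two times $z$ and $z'$ is the minimum of $X$ between them. If $|z-z'|\ge2^kM^2$, then some time $mM^2$ with $2^k\mid m$ lies between them, so this minimum is at most $M4^{-k-1}$. Integrating over $z'$, the arcs containing $z$ have total length at most

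$$
2\Big(M^2\cdot M+\sum_{k\ge0}2^kM^2\cdot M4^{-k-1}\Big)=3M^3 .
$$

To bound the probability, consider $X+1$, killed on leaving $\{1,\dots,M-1\}$. Its transition kernel over a time $M^2$ is

$$
P(j,j')=\frac2M\sum_{k=1}^{M-1}e^{-4M^2\sin^2(\pi k/2M)}\sin\frac{\pi kj}M\,\sin\frac{\pi kj'}M .
$$

We have $|\sin k\theta|\le k|\sin\theta|$, and $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$. For $1\le j,j'\le M/2$ these give

$$
P(j,j')\ge\frac2M\sin\frac{\pi j}M\,\sin\frac{\pi j'}M\Big(e^{-\pi^2}-\sum_{k\ge2}k^2e^{-4k^2}\Big)\ge c_0\,\frac{jj'}{M^3},
$$

with an absolute constant $c_0\in(0,1)$.

At time $mM^2$ the allowed values of $X+1$ are $1,\dots,j_m$, where $M4^{-\nu(m)-1}\le j_m\le M/2$. By the Markov property, the required event has probability at least

$$
c_0^BM^{-3B}\prod_{0<m<B}\ \sum_{j\le j_m}j^2\ \ge\ c_0^BM^{-3}\prod_{0<m<B}\tfrac13\,64^{-\nu(m)-1}.
$$

The lemma follows because $\sum_{0<m<B}\nu(m)\le B$. ∎

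**The gap must drop in every sufficiently long window.** Fix $s_0\ge0$ and write $\epsilon_0=\epsilon(s_0)$. Set

$$
A=\sqrt{C_1+36},\qquad M=\lceil A\epsilon_0^{-1/2}\rceil,\qquad B=\lceil\sqrt M\,\rceil,\qquad\tau=1+BM^2 .
$$

Then $M\ge4$ and $1\le\tau\le C\epsilon_0^{-5/4}$. We claim that

$$
\epsilon(s_0+\tau)\le\epsilon_0-1/\tau . \tag{C1}
$$

Suppose not, and put $s=s_0+1$ and $t=s_0+\tau$. Then $\mu(t)-\mu(s_0)<1/\tau$. By (7), $Q\ge1-1/(2p)$ on $[s_0,t]^2$. For $s_0\le u\le v\le t$, this bound, (7) and the inequality $\log Q\ge-2(1-Q)$ give

$$
Q(v,u)^{p-1}\ge\tfrac12,\qquad Q(v,u)^{p-2}\ge e^{-(v-u)(\mu(v)-\mu(u))}. \tag{C2}
$$

Translate the paths of Lemma 7 to $[s,t]$. On each of them,

$$
\sum_{\text{arcs }[u,v)}(v-u)(\mu(v)-\mu(u))=\int_s^t\Big(\sum_{\text{arcs }[u,v)\ni z}(v-u)\Big)d\mu(z)\le\frac{3M^3}\tau\le3B .
$$

In addition, $\int_s^t\epsilon\ge BM^2(\epsilon_0-1/\tau)\ge A^2B-1$, and $M^{-3}\ge B^{-6}\ge e^{-6B}$. Equations (4) and (C2) therefore give

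$$
R(t,s)\ge\exp\big[(A^2-C_1-10)B\big]\ge e^{26}. \tag{C3}
$$

Now let $u\in[s_0,s]$. Keeping only the paths with no jump in $[u,s]$ shows that $R(t,u)\ge e^{-2}R(t,s)$. The sum rule (6) and (C2) then give

$$
2\ge\mu(t)\ge\int_{s_0}^sR(t,u)\,Q(t,u)^{p-1}du\ge\tfrac12e^{-2}R(t,s).
$$

This contradicts (C3) and proves (C1).

**Iteration.** By (C1), convexity and $\tau^2\le C\epsilon_0^{-5/2}$,

$$
\epsilon(s_0+\tau)^{-3/2}\ge\epsilon_0^{-3/2}+\frac{3}{2\tau}\,\epsilon_0^{-5/2}\ge\epsilon_0^{-3/2}+c\,\tau .
$$

Let $t_0=0$ and $t_{j+1}=t_j+\tau_j$, where $\tau_j$ is the window length chosen at $s_0=t_j$. Then $t_j\to\infty$ and $\epsilon(t_j)^{-3/2}\ge ct_j$. For $t\in[t_j,t_{j+1}]$,

$$
t\le C\epsilon(t_j)^{-3/2}+C\epsilon(t_j)^{-5/4}\le C\epsilon(t)^{-3/2},
$$

because $\epsilon$ is nonincreasing and at most $2$. This is Proposition 6. ∎

## Appendix D: Pairwise couplings

We prove Proposition 3. For $p=2$, the matrix $J$ is a GOE matrix with limiting spectrum $[-2,2]$, and $x(t)=e^{tJ}a/|e^{tJ}a|$.

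By rotation invariance we may apply an independent uniformly random rotation to the initial vectors. For a matrix $D$ of bounded norm that is independent of this rotation,

$$
a\cdot Da'=(a\cdot a')\,N^{-1}\operatorname{tr}D+o(1)
$$

in probability. Taking $D=e^{2tJ}$ proves the first assertion.

For the same reason, the teacher–student overlap converges to the ratio of the limits of $N^{-1}\operatorname{tr}(e^{tJ^{(1)}}e^{tJ^{(2)}})$ and $N^{-1}\operatorname{tr}e^{2tJ}$. Expand both in noncrossing pairings, as in Appendix A, to obtain paths on $[0,2t]$. An arc that joins $J^{(1)}$ to $J^{(2)}$ has weight $\rho$, and all other arcs have weight $1$. The number of joining arcs is $X_t$. Hence

$$
1-\frac{d(t)}2=\frac{\sum_{k\ge0}\rho^k\,\pi_t(k)^2}{\sum_{k\ge0}\pi_t(k)^2},\qquad\pi_t(k)=\mathbf P(X\ge0\text{ on }[0,t],\ X_t=k).
$$

We have $\mathbf P(X_t=k)=e^{-2t}I_k(2t)$, where $I_k$ is the modified Bessel function. The reflection principle and the Bessel recurrence give

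$$
\pi_t(k)=\mathbf P(X_t=k)-\mathbf P(X_t=k+2)=\frac{k+1}t\,\mathbf P(X_t=k+1).
$$

The walk has variance $2t$. By the local central limit theorem, the law of $k/\sqrt t$ under the weights $\pi_t(k)^2$ converges to the density proportional to $z^2e^{-z^2/2}$ on $(0,\infty)$. The tails are negligible because $\sup_k\mathbf P(X_t=k)=O(t^{-1/2})$ and $\mathbf EX_t^4=O(t^2)$. This density is that of $|Z|$. The remaining assertions follow, using $\log\rho=-\eta^2/2+O(\eta^4)$ for the last one. ∎

## References

[1] Z. Yu and H. Huang, Network reconstruction may not mean dynamics prediction, arXiv:2409.04240 (2024).

[2] H. Sompolinsky, A. Crisanti and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. 61, 259 (1988).

[3] D. G. Clark, Lyapunov spectrum of random neural networks, arXiv:2610.12426 (2026).

[4] A. Yadav, V. Shaidurov and J. Kadmon, Predictable mean-field chaos in random recurrent neural networks, arXiv:2606.08805 (2026).

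[5] A. Crisanti, H. Horner and H.-J. Sommers, The spherical p-spin interaction spin-glass model: the dynamics, Z. Phys. B 92, 257 (1993).

[6] L. F. Cugliandolo and J. Kurchan, Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model, Phys. Rev. Lett. 71, 173 (1993).

[7] G. Ben Arous, A. Dembo and A. Guionnet, Cugliandolo–Kurchan equations for dynamics of spin-glasses, Probab. Theory Relat. Fields 136, 619 (2006).

[8] M. Sellke, The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses, Commun. Pure Appl. Math. 77 (2024).

[9] B. Huang and M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, Commun. Pure Appl. Math. 78 (2025); Algorithmic threshold for multi-species spherical spin glasses, arXiv:2303.12172 (2023).

[10] A. Barrat, R. Burioni and M. Mézard, Ageing classification in glassy dynamics, J. Phys. A 29, 1311 (1996).

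[11] G. Folena, S. Franz and F. Ricci-Tersenghi, Rethinking mean-field glassy dynamics and its relation with the energy landscape, Phys. Rev. X 10, 031045 (2020).

[12] G. Folena and F. Zamponi, On weak ergodicity breaking in mean-field spin glasses, SciPost Phys. 15, 109 (2023).

[13] A. J. Bray and M. A. Moore, Chaotic nature of the spin-glass phase, Phys. Rev. Lett. 58, 57 (1987).

[14] S. Chatterjee, *Superconcentration and Related Topics* (Springer, 2014).

[15] W.-K. Chen and A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models, Commun. Math. Phys. 350, 129 (2017).

[16] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, *Seminari di Geometria 1982–1983* (Università di Bologna, 1984).

[17] P. Gaspard and X.-J. Wang, Sporadicity: between periodic and chaotic dynamical behaviors, Proc. Natl. Acad. Sci. USA 85, 4591 (1988).

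[18] L. F. Cugliandolo and D. S. Dean, Full dynamical solution for a spherical spin-glass model, J. Phys. A 28, 4213 (1995).

[19] I. Benjamini, G. Kalai and O. Schramm, Noise sensitivity of Boolean functions and applications to percolation, Publ. Math. IHÉS 90, 5 (1999).

[20] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006), Chap. 1.

[21] A. Guionnet and C. Mazza, Long time behaviour of the solution to non-linear Kraichnan equations, Probab. Theory Relat. Fields 131, 493 (2005).

[22] E. Subag, Following the ground states of full-RSB spherical spin glasses, Commun. Pure Appl. Math. 74, 1021 (2021).
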